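# A Sharp BQP–PSPACE Threshold for Succinct Infinite-Horizon Lyapunov and LQR Value Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal cost of an infinite-horizon linear-quadratic regulator (LQR) includes the output energy of an autonomous system as a special case. Serry and Liu proved that estimating this cost is BQP-complete for sparse, succinctly described, polynomially bounded data that are quantitatively stabilizable and detectable. We keep their input model and replace the last two assumptions by a weaker promise on one optimal trajectory. For $T\ge1$, the energies of its state and costate on $[0,T]$ are at most $hT^\kappa$ and $hT^\lambda$, where $\kappa,\lambda\ge0$ are fixed rationals and $h$ is a sufficiently large polynomial in the logarithm of the dimension. Their instances have $\kappa=\lambda=0$. We prove that the problem is BQP-complete if $\kappa+\lambda<2$ and PSPACE-complete if $\kappa+\lambda\ge2$. Below the threshold, additive error $\varepsilon$ costs $\mathrm{poly}(h)\,\varepsilon^{-2/(2-\kappa-\lambda)}$ quantum matrix lookups, and the exponent of $\varepsilon$ is optimal for black-box lookups. For the dissipative Lyapunov value problem, we also lower the sparsity needed for BQP-hardness from five to three and show that sparsity two is in P.

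## I. Introduction

Infinite-horizon quadratic costs are basic measures of performance for linear systems. Consider

$$\dot x=Ax+Bu,\qquad y=Cx,\qquad x(0)=b\in\mathbb R^n .$$

For a weight $R=R^\top\succ0$, the LQR value is

$$V(b):=\inf_{u\in L^2}\int_0^\infty\big(\|y\|^2+u^\top Ru\big)\,dt. \tag{1}$$

For a stabilizable and detectable system, $V(b)=b^\top Pb$, where $P$ is the stabilizing solution of

$$A^\top P+PA-PBR^{-1}B^\top P+C^\top C=0. \tag{2}$$

If $B=0$ and $A$ is Hurwitz, then (2) is a Lyapunov equation and $V(b)$ is the output energy $J(b)$.

Quantum algorithms can evaluate such quantities in time polylogarithmic in $n$ under suitable conditioning assumptions. The Riccati solvers of Wang et al. [2] and of Dalzell and Su [3] need the spectrum of the Hamiltonian matrix to be separated from the imaginary axis. Huang et al. [4] work with the finite-horizon state–costate equations, and their horizon-independent bounds assume stabilizability and detectability.

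Serry and Liu [1] classified two infinite-horizon problems in which Boolean circuits describe the matrices. They showed that the succinct Lyapunov value problem (SLV) is BQP-hard for 5-sparse dissipative matrices. Using [2], they placed the succinct LQR value problem (SLQRV) in BQP under quantitative stabilizability and detectability.

These hypotheses constrain every initial state, although $V(b)$ concerns only one. They exclude, for example, a lossless plant with a single unobserved mode. Some restriction should be expected, since exponentially ill-conditioned matrix inversion is PSPACE-complete [5]. We ask where the transition occurs.

We measure an instance by the exponents $\kappa$ and $\lambda$ with which the energies of its optimal state and costate grow. Under the representation and norm promises of [1], the transition is exactly at $\kappa+\lambda=2$. The table compares the results. In it, $h$ is the polynomial envelope defined in Section III and $\varepsilon$ is the additive error.

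| | Serry and Liu [1] | This paper |
|---|---|---|
| BQP-complete | stabilizable and detectable, which implies $\kappa=\lambda=0$ | all $\kappa+\lambda<2$ |
| PSPACE-complete | – | all $\kappa+\lambda\ge2$ |
| Lookups under the promises of [1] | $\widetilde O(h^{70}/\varepsilon^2)$, not optimized | $O(h^{16}/\varepsilon)$ |
| Sparsity of hard SLV instances | 5 | 3 (2 is in P) |
| Their dissipativity margin | $\Theta((\log n)^{-5/2})$ | $\Theta((\log n)^{-1})$ |

We also determine the optimal exponent of $\varepsilon$ in the black-box model for all $\kappa+\lambda<2$. As an application, we remove detectability for neutrally stable plants, provided that the stability and stabilization constants and the norms of $B,C,R,R^{-1}$ are bounded by a fixed constant.

Several ingredients come from earlier work. Like [4], our algorithm obtains the cost from the initial costate. Augmented matrices and bounds that depend on the solution appear in quantum linear-system solvers [6], [7], and block rescaling appears in [3]. Our spectral estimate is a relative of the effective spectral gap lemma [8]. For the related task of estimating a span-program witness size, inverse-linear error dependence was obtained in [9]. The hardness proofs use the feed-forward Feynman clock of [1] with reweighted endpoints (compare [10]), Bennett's reversible simulation [11], and a commutator estimate of Kato type [12]. The application uses Widman's hole-filling argument [13].

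## II. Preliminaries and Notation

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_2$ for the norm of $L^2(0,\infty)$. A matrix is *$s$-sparse* if every row and column has at most $s$ nonzero entries. We call $A$ *$\gamma$-dissipative* if $A+A^\top\preceq-2\gamma I$, in which case $\|e^{At}\|\le e^{-\gamma t}$. Complexity classes consist of promise problems, and reductions are classical polynomial-time Karp reductions.

### A. Optimal Triples

An *optimal triple* $(x,u,p)$ consists of a control $u$ attaining $V(b)<\infty$, its state $x$, and a costate $p$ satisfying

$$-\dot p=A^\top p+C^\top y,\qquad Ru+B^\top p=0,\qquad \lim_{t\to\infty}p(t)^\top x(t)=0 . \tag{3}$$

Differentiating $p^\top x$ gives

$$p(T)^\top x(T)=\int_T^\infty\big(\|y\|^2+u^\top Ru\big)dt,\qquad b^\top p(0)=V(b). \tag{4}$$

We use the following standard facts [14, Ch. 10]. If $(A,B)$ is stabilizable, then (2) has a smallest positive semidefinite solution $P$, we have $V(b)=b^\top Pb$, and $u=-R^{-1}B^\top Px$ is optimal. If $(C,A)$ is also detectable, this feedback is stabilizing.

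For stabilizable $(A,B)$, the choice $p=Px$ therefore gives an optimal triple, and $\|p\|^2\le\|P\|\,p^\top x\to0$. Let $F_1,F_2$ be gains with $A-BF_1$ Hurwitz. Variation of constants gives, for $t\ge T\ge0$,

$$x(t)=e^{(A-F_2C)(t-T)}x(T)+\int_T^te^{(A-F_2C)(t-s)}(F_2y+Bu)(s)\,ds, \tag{5}$$

$$p(t)=\int_t^\infty e^{(A-BF_1)^\top(s-t)}(C^\top y-F_1^\top Ru)(s)\,ds. \tag{6}$$

### B. Quantum Tools

A *block encoding* of $S$ with normalization $\alpha$ is a unitary with upper-left block $S/\alpha$. We use four known results.

- **(Q1)** An $s$-sparse matrix with entries bounded by $a$ has a block encoding with normalization $sa$ [15, Lemma 48]. A call costs $O(s)$ of the lookups defined below. Precision affects only the gate count, and only polylogarithmically. Linear combinations and products of encoded matrices can be encoded, with normalizations that add and multiply, respectively [15, Lemmas 52–53].
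- **(Q2)** For $0<\rho<1$, there is an efficiently computable odd real polynomial $f$ of degree $O(1/\rho)$ with $|f|\le1$ on $[-1,1]$ and $f\ge0.9$ on $[\rho,1]$. For Hermitian $S$, the matrix $f(S/\alpha)$ has a block encoding with normalization one that makes $O(1/\rho)$ calls to the encoding of $S$ [15, Corollary 18, Lemma 25].
- **(Q3)** Every problem in BQP has uniform polynomial-size Hadamard–Toffoli circuits with basis-state ancillas and error at most $1/4$ [16].
- **(Q4)** Computing the parity of $N$ bits with bounded error takes $\Omega(N)$ quantum queries [17].

## III. Problem Formulation

We use the input model of [1]. Each matrix has dyadic entries, written in binary, and is described by two Boolean lookup circuits. Given a row or column index and a slot number, they return the position and value of the corresponding nonzero entry. Unused slots return zero and distinct dummy positions. The dimension is $n=2^\ell$, and $b$ is a coordinate vector.

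The input includes rationals $a_0<a_1$, and we put $\Delta=a_1-a_0$. The task is to distinguish $V(b)\le a_0$ from $V(b)\ge a_1$. The first two definitions are from [1].

**Definition 1 (SLV).** Fix positive integers $s,d$. Here $B=0$ and $C=c^\top$ for a coordinate vector $c$. The matrix $A$ is $s$-sparse and $\gamma$-dissipative for a given rational $\gamma>0$, and $\|A\|\le1$. All description lengths, $\gamma^{-1}$ and $\Delta^{-1}$ are at most $\ell^d$.

**Definition 2 (SLQRV).** Fix an integer $D\ge1$. Let $w$ be the bit length of the largest matrix dimension, and put $h=(2+w)^D\ge4$.

The *data promise* is that $R=R^\top\succ0$ and that all sparsities, all description lengths, and the numbers $\|A\|,\|B\|,\|C\|,\|R\|,\|R^{-1}\|,\Delta^{-1}$ are at most $h$.

The *control promise* is that there are gains $F_1,F_2$ of norm at most $h$ with

$$\|e^{(A-BF_1)t}\|\le he^{-t/h},\qquad\|e^{(A-F_2C)t}\|\le he^{-t/h}\qquad(t\ge0). \tag{7}$$

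**Definition 3 ($\mathrm{SLQRV}_{\kappa,\lambda}$).** Fix $D$ and rationals $\kappa,\lambda\ge0$. Keep the data promise and replace the control promise by the *growth promise*: some optimal triple satisfies

$$\int_0^T\|x\|^2dt\le hT^\kappa,\qquad\int_0^T\|p\|^2dt\le hT^\lambda\qquad(T\ge1). \tag{8}$$

The triple is not part of the input. For $\kappa+\lambda<2$ we write

$$\nu:=\frac2{2-\kappa-\lambda}.$$

In the *black-box* versions, the lookups are oracles, only calls to them are counted, and $\gamma$ or the integer $h\ge4$ is a free parameter. Implied constants may depend on $\kappa,\lambda$ and, for SLV, on $s$.

For large $D$, SLV embeds into SLQRV by taking $R=1$ and zero gains [1, Proposition 1]. SLQRV in turn embeds into every problem of Definition 3.

**Proposition 1.** *Every SLQRV instance has an optimal triple with*

$$V(b)\le h^6,\qquad\|x\|_2\le3h^{13/2},\qquad\|p\|_2\le2h^{13/2}.$$

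*It is therefore an instance of $\mathrm{SLQRV}_{0,0}$ with $D$ replaced by $15D$.*

*Proof.* The feedback $u=-F_1x$ costs at most $(h^2+h^3)h^3/2\le h^6$. The optimal trajectory thus has $\|y\|_2\le h^3$ and $\|u\|_2,\|Ru\|_2\le h^{7/2}$. The kernels in (5) and (6) have $L^1$ norm at most $h^2$. Young's inequality gives

$$\|x\|_2\le h^{3/2}+h^2(h^4+h^{9/2}),\qquad\|p\|_2\le h^2(h^4+h^{9/2}).$$

Finally, $9h^{13}\le h^{15}$. ∎

The next proposition, proved in Appendix A, derives the growth promise from conditions on the plant that do not imply detectability.

**Proposition 2.** *Fix $K\ge1$. Suppose that $B,C,R,R^{-1}$ and some gains $F_1,F_2$ have norm at most $K$, and that*

$$\|e^{(A-BF_1)t}\|\le Ke^{-t/K},\qquad\|e^{(A-F_2C)t}\|\le K\qquad(t\ge0).$$

*Then (8) holds with $\lambda=0$, a rational $\kappa<2$, and a constant in place of $h$. Both $\kappa$ and the constant depend only on $K$.*

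If $A+A^\top\preceq0$, the second inequality holds with $F_2=0$ for every $C$. The Hamiltonian matrix may then have eigenvalues on the imaginary axis.

## IV. Hardness Results

**Theorem 1 (SLV).**

1. *SLV is BQP-hard for $s=3$ and $d=5$, even with $a_0=4/25$, $a_1=9/25$ and $\gamma=\Theta(1/\ell)$.*
2. *For $s\le2$ and every fixed $d$, SLV is in P.*
3. *Let $\gamma$ be a power of $1/4$, and let $2^{-1/(1024\gamma)}\le\varepsilon\gamma\le1/200$. In black-box SLV with $s=3$, estimating $J(b)$ within $\varepsilon$ with probability $2/3$ takes $\Omega(\gamma^{-2}/\varepsilon)$ quantum lookups.*

**Theorem 2 (Growth promise).** *The following statements hold even when $B=0$ and $A$ is Hurwitz and 4-sparse.*

1. *If $\kappa+\lambda\ge2$, then $\mathrm{SLQRV}_{\kappa,\lambda}$ is PSPACE-hard for all sufficiently large $D$.*
2. *If $\kappa+\lambda<2$ and $\varepsilon$ is sufficiently small, then estimating $V(b)$ within $\varepsilon$ with probability $2/3$ takes $\Omega(\varepsilon^{-\nu})$ quantum lookups in the black-box version, already for $h=O(\log(1/\varepsilon))$.*

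### A. A Clock with Slow Endpoints

Let $G_1,\dots,G_L$ be real square matrices of norm at most one, let $e_{\rm in},e_{\rm out}$ be coordinate vectors, and put

$$\beta=e_{\rm out}^\top G_L\cdots G_1e_{\rm in}.$$

Let $\gamma$ be a power of $1/4$ with $\gamma L\le1/256$. Set $\sigma_0=\sigma_L=\sqrt\gamma$ and $\sigma_k=1/2$ for $0<k<L$. Define

$$W=\sum_{k=1}^L|k\rangle\langle k-1|\otimes G_k,\qquad\Sigma=\sum_{k=0}^L\sigma_k|k\rangle\langle k|\otimes I,$$

$$A_0=\Sigma(W-I)\Sigma-\gamma I,\qquad b_0=|0\rangle\otimes e_{\rm in},\qquad c_0=|L\rangle\otimes e_{\rm out}.$$

**Lemma 1.** *The matrix $A_0$ is $\gamma$-dissipative, $\|A_0\|\le1$, and*

$$\int_0^\infty|c_0^\top e^{A_0t}b_0|^2dt=\frac{\theta\beta^2}\gamma ,$$

*where $\theta\in[1/44,1/32]$ depends only on $L$ and $\gamma$.*

*Proof.* The first two claims follow from $\|W\|\le1$ and $\|\Sigma\|\le1/2$. Forward substitution gives $c_0^\top(zI-A_0)^{-1}b_0=\beta\hat g(z)$, where

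$$\hat g(z)=\frac\gamma{(z+2\gamma)^2}\,(1+4\gamma+4z)^{1-L}.$$

Let $g$ be the inverse Laplace transform of $\hat g$, and put $\theta=\gamma\|g\|_2^2$. The last factor has modulus at most one on the imaginary axis. By Plancherel's theorem,

$$\|g\|_2^2\le\|\gamma te^{-2\gamma t}\|_2^2=\frac1{32\gamma}.$$

By the Cauchy–Schwarz inequality,

$$\|g\|_2^2\ge2\gamma\,\hat g(\gamma)^2\ge\frac{2e^{-16\gamma L}}{81\gamma}\ge\frac1{44\gamma}.\qquad∎$$

In the reductions below, each index register is padded to a power-of-two size. The added coordinates are decoupled and unobserved, with diagonal entry $-1$, so the trajectories do not change.

### B. Proof of Theorem 1

*1) Hardness at sparsity three.* Take a circuit from (Q3). Run it, copy its output bit to a fresh qubit with a CNOT gate, and run it backward. The amplitude from the initial basis state to the same state with the fresh qubit flipped equals the acceptance probability. Pad this circuit to $L$ gates on $L$ qubits, and take the largest admissible $\gamma$.

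In every Hadamard gate, replace $1/\sqrt2$ by an $O(\log L)$-bit dyadic number $\rho$ with $1-1/(100L)\le\sqrt2\rho\le1$. The gates remain contractions, and the amplitude is multiplied by a known factor in $[0.99,1]$. Also multiply $G_L$ by $8\sqrt\gamma\le1/2$. Lemma 1 gives

$$J\le\tfrac{64}{32}\big(\tfrac14\big)^2<\tfrac4{25}\quad\text{on NO instances},\qquad J\ge\tfrac{64}{44}\big(0.99\cdot\tfrac34\big)^2>\tfrac9{25}\quad\text{on YES instances}.$$

Each gate is 2-sparse, so $A_0$ is 3-sparse. Its entries are dyadic with $O(\log L)$ bits. A lookup selects one gate from the clock value and acts on at most three work bits, which takes $O(L^2)$ Boolean gates. Since $\ell=\Theta(L)$, all size promises hold with $d=5$ once $L$ exceeds a constant.

*2) Sparsity two.* Dissipativity makes every diagonal entry nonzero. Each column therefore has at most one other nonzero entry, and $A^kb$ is supported on at most $k+1$ coordinates along a single path. We can thus compute $c^\top A^kb$ exactly for polynomially large $k$.

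The energy after time $T$ is at most $e^{-2\gamma T}/(2\gamma)$, which is below $\Delta/8$ for a polynomially large $T$. On $[0,T]$, a Taylor polynomial for $e^{At}$ of degree $O(T+\log(2+1/\Delta))$ changes the energy by at most $\Delta/8$. Integrating its squared output exactly decides the instance.

*3) The query bound.* Put $L=1/(256\gamma)$. Let $N=2^k$ be the largest power of two not exceeding $1/(50\varepsilon\gamma)$. The hypothesis gives $2\le k\le L/4$.

On $k$ qubits, apply $k$ rounded Hadamard gates, then $L/2$ diagonal sign matrices, then the Hadamard gates again. Pad with identities to length $L$. Each diagonal matrix has unknown signs on the same $N/4$ basis states and $+1$ elsewhere. Let $m$ count the states whose signs have product $-1$.

For $e_{\rm in}=e_{\rm out}=|0^k\rangle$, the amplitude is $1-2m/N\ge1/2$ times a known factor in $[0.99,1]$. By Lemma 1, the energies for different $m$ are more than $1/(25N\gamma)\ge2\varepsilon$ apart. An estimate therefore determines $m$, and hence the parity of all $NL/8$ unknown signs. Each lookup involves at most one sign, so (Q4) gives the bound $\Omega(NL)=\Omega(\gamma^{-2}/\varepsilon)$. ∎

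### C. Systems on the Critical Line

To prescribe the growth exponents, we attach a lossless wave to the clock. The position of the wave tracks the elapsed time. A weight on that position then trades growth of the state against growth of the costate.

**Lemma 2.** *In Lemma 1, let the $G_k$ be permutation matrices, so that $\beta\in\{0,1\}$. Let $\kappa\in[0,2]$ be rational and let $\eta\le1$ be a power of two. Put $M=1/\gamma$ and $\Gamma=40(1+\ln(M+1))$.*

*The system (9) below, with $B=0$ and $R=1$, has dyadic entries, a 4-sparse Hurwitz matrix $A$ with $\|A\|\le3$, and a 1-sparse matrix $C$ with $\|C\|\le4$. Its value is $\theta\eta^2\beta$. It has an optimal triple such that, for $T\ge1$ and $\tau=\min\{T,M\}$,*

$$\int_0^T\|x\|^2dt\le\Gamma\tau^\kappa,\qquad\int_0^T\|p\|^2dt\le\Gamma\eta^4\tau^{2-\kappa}.$$

*Proof.*

*1) Construction.* On $\mathbb R^{M+1}$, with basis $e_0,\dots,e_M$, let

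$$S=\tfrac12\sum_{k=0}^{M-1}\big(e_{k+1}e_k^\top-e_ke_{k+1}^\top\big),\qquad\Omega=\operatorname{diag}(\omega_k),\qquad\log_2\omega_k=\Big\lfloor\tfrac{\kappa-1}2\lfloor\log_2(1+k)\rfloor\Big\rfloor .$$

Then $\omega_0=1$, neighboring weights differ by a factor of at most two, and $\omega_k^{\pm2}\le8(1+k)^{\pm(\kappa-1)}$. Define

$$A=\Omega S\Omega^{-1}\otimes I+I\otimes A_0,\qquad C=\eta\sqrt\gamma\,\Omega^{-1}\otimes c_0^\top,\qquad b=e_0\otimes b_0. \tag{9}$$

Both $S$ and $A_0$ are 2-sparse. We have $\|\Omega S\Omega^{-1}\|\le2$ and $\|C\|^2\le8\gamma(1+M)\le16$. The spectrum of $S$ is imaginary, so $A$ is Hurwitz.

Let $P_0$ solve $A_0^\top P_0+P_0A_0+c_0c_0^\top=0$. Then $\|\gamma P_0\|\le1/2$. Since $S$ is skew-symmetric, $P=\eta^2\gamma\,\Omega^{-2}\otimes P_0$ solves (2). Lemma 1 now gives $V(b)=\theta\eta^2\beta$. With the unit vector $z(t)=e^{tS}e_0$, the state and costate are

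$$x=\Omega z\otimes e^{A_0t}b_0,\qquad p=\eta^2\,\Omega^{-1}z\otimes\gamma P_0e^{A_0t}b_0 .$$

Their energies on $[0,T]$ are at most $8m_{\kappa-1}$ and $2\eta^4m_{1-\kappa}$, where

$$m_\rho:=\int_0^Te^{-2\gamma t}\sum_k(1+k)^\rho z_k(t)^2\,dt .$$

It remains to prove $m_\rho\le(\Gamma/8)\tau^{1+\rho}$ for $|\rho|\le1$. By Hölder's inequality, it suffices to do so for $\rho=0,1,-1$.

*2) The moments $m_0$ and $m_1$.* Since $\|z\|=1$, we have $m_0\le\tau$. Moreover,

$$\frac d{dt}\sum_kkz_k^2=\sum_kz_kz_{k+1}\le1 .$$

Hence $m_1\le\int_0^Te^{-2\gamma t}(1+t)\,dt\le2\tau^2$.

*3) The moment $m_{-1}$.* Put

$$Z=3I+\sum_{k=0}^{M-1}\Big(1-\frac kM\Big)\big(e_{k+1}e_k^\top+e_ke_{k+1}^\top\big),\qquad I\preceq Z\preceq5I .$$

Multiplication gives $SZ-ZS=-e_0e_0^\top+E$. The nonzero entries of $E$ are $E_{kk}=1/M$ for $k\ge1$ and $E_{k,k+2}=E_{k+2,k}=1/(2M)$. Thus $\|E\|\le2\gamma$, and

$$(S-\gamma I)Z+Z(S-\gamma I)^\top+e_0e_0^\top=E-2\gamma Z\preceq0 .$$

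Multiply on the left by $e^{(S-\gamma I)t}$ and on the right by its transpose, and integrate. This yields

$$\int_0^\infty e^{-2\gamma t}zz^\top dt\preceq Z\preceq5I .$$

Therefore $m_{-1}\le5\sum_{k=0}^M(1+k)^{-1}\le\Gamma/8$. ∎

### D. Proof of Theorem 2

*1) PSPACE-hardness.* Let a polynomial-space machine have the one-step map $\Phi$ on $q$-bit configurations. We may assume that it halts within $2^q$ steps, that $\Phi$ fixes halting configurations, and that the accepting configuration is unique.

Following [11], take $q$-bit registers $r_1,\dots,r_{q+2}$. For $i\ne j$, let $\mathsf P_0(i,j)$ be the involution $r_j\leftarrow r_j\oplus\Phi(r_i)$. For distinct $i,j>l\ge1$, let $\mathsf P_l(i,j)$ be the sequence

$$\mathsf P_{l-1}(i,l),\quad\mathsf P_{l-1}(l,j),\quad\mathsf P_{l-1}(i,l).$$

Suppose that $r_1,\dots,r_l$ are zero. By induction, $\mathsf P_l(i,j)$ adds $\Phi^{2^l}(r_i)$ to $r_j$ and restores all other registers.

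Thus $\mathsf P_q(q+1,q+2)$ consists of $L=3^q$ involutions $G_k$, each computable in polynomial time from the ternary digits of $k-1$. Let $e_{\rm in}$ hold the initial configuration in $r_{q+1}$ and zeros elsewhere. Let $e_{\rm out}$ also hold the accepting configuration in $r_{q+2}$. Then $\beta=1$ exactly when the machine accepts.

Apply Lemma 2 with the largest admissible $\gamma$, with $\eta=1$, and with $\min\{\kappa,2\}$ in place of $\kappa$. The value is either zero or at least $1/44$. Since $2-\min\{\kappa,2\}\le\lambda$ and $\Gamma=O(w)$, the growth promise holds for large $D$.

The entries have $O(q)$ bits, and both lookups are computable in polynomial time. Adding polynomially many idle work bits makes every description shorter than $(2+w)^2$. The required $D$ is therefore independent of the machine.

*2) The query bound.* Choose a power of two $\eta$ with $100\varepsilon\le\eta^2<400\varepsilon$. Let $M=1/\gamma$ be the largest power of four with $\eta^4M^{2-\kappa-\lambda}\le1$, so that $M=\Theta(\varepsilon^{-\nu})$.

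Take $L=M/256$ unknown bits, and let $G_k$ be the identity or the swap on $\mathbb R^2$ according to bit $k$. With $e_{\rm in}\ne e_{\rm out}$, the amplitude $\beta$ is their parity.

Since $\eta^4\tau^{2-\kappa}\le\tau^\lambda$, Lemma 2 gives (8) with $h=O(\log(1/\varepsilon))$. The value is either zero or at least $\eta^2/44>2\varepsilon$. Each lookup involves at most one unknown bit, so (Q4) gives $\Omega(M)$ lookups. ∎

## V. Quantum Membership Below the Critical Line

**Theorem 3.** *A uniform quantum algorithm estimates $V(b)$ within $\varepsilon>0$, with probability at least $2/3$, using the following numbers of lookups:*

1. *$O(h^{3+8\nu}\varepsilon^{-\nu})$ for $\mathrm{SLQRV}_{\kappa,\lambda}$ with $\kappa+\lambda<2$ and $\varepsilon\le1$;*
2. *$O(h^{16}/\varepsilon)$ for SLQRV;*
3. *$O(\gamma^{-2}/\varepsilon)$ for SLV.*

*These bounds also hold in the black-box versions. For succinct inputs, the running time is polynomial in the input length and $1/\varepsilon$.*

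The theorem rests on the following estimator, which inverts no matrix and uses no spectral gap.

**Lemma 3.** *Suppose that $A,B,C,R$ have block encodings with normalization one. Let $\varepsilon>0$ and $X,Y\ge U\ge1$ be given. Suppose that some optimal triple and some $\delta\ge0$ satisfy*

$$\|e^{-\delta t}x\|_2\le X,\qquad\|e^{-\delta t}p\|_2\le Y,\qquad\|(u,y)\|_2\le U,\qquad2000\,\delta XY\le\varepsilon .$$

*Then $V(b)$ can be estimated within $\varepsilon$, with probability at least $2/3$, using $O(XY/\varepsilon)$ calls to the encodings. The remaining work is polynomial in $w$, $XY$ and $1/\varepsilon$.*

### A. Proof of Lemma 3

Write $V=V(b)$. Since $\|R\|\le1$, we have $V\in[0,U^2]$. We may assume $\varepsilon<U^2$, and then $\delta<1$. We first construct a test for the sign of $\mu=V-a$, where $a\in[0,U^2]$ is given.

*1) A bounded form of the optimality system.* Define the contraction $\mathcal I$ on $L^2$ by

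$$(\mathcal I\xi)(t)=\int_0^te^{-(t-s)}\xi(s)\,ds,\qquad(\mathcal I^*g)(t)=\int_t^\infty e^{-(s-t)}g(s)\,ds .$$

Consider tuples $(r,\xi,v,\pi,\zeta)$, where $r$ is a scalar. The other components are $L^2$ functions with the dimensions of the state, input, state and output, respectively. Put

$$\chi=re^{-t}b+\mathcal I\xi,\qquad g=(A+I)^\top\pi+C^\top\zeta ,$$

and define

$$\mathcal K\begin{pmatrix}r\\\xi\\v\\\pi\\\zeta\end{pmatrix}=\begin{pmatrix}\langle e^{-t}b,g\rangle-ar\\\mathcal I^*g-\pi\\Rv+B^\top\pi\\(A+I)\chi+Bv-\xi\\C\chi-\zeta\end{pmatrix}.$$

Comparing opposite blocks shows that this bounded operator is self-adjoint. Let $e_*=(1,0,0,0,0)$.

*2) A trial vector.* Let a bar denote multiplication by $e^{-\delta t}$. Set

$$\varphi=(1,\xi,\bar u,\bar p,\bar y),\qquad\xi=\dot{\bar x}+\bar x=(A+(1-\delta)I)\bar x+B\bar u .$$

Then $\|\xi\|_2\le3X$ and $\chi=\bar x$. By (3), we have $\dot{\bar p}\in L^2$ and $g=\bar p-\dot{\bar p}-\delta\bar p$. Integration by parts and (4) give

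$$\mathcal I^*(\bar p-\dot{\bar p})=\bar p,\qquad\langle e^{-t}b,\bar p-\dot{\bar p}\rangle=b^\top p(0)=V .$$

Substituting into the five rows of $\mathcal K$, we obtain

$$\mathcal K\varphi=\mu e_*+\delta\big(-\langle e^{-t}b,\bar p\rangle,\ -\mathcal I^*\bar p,\ 0,\ \bar x,\ 0\big).$$

Now rescale the blocks:

$$\Lambda=\operatorname{diag}(1,40X,40U,40Y,40U),\qquad H=\Lambda\mathcal K\Lambda,\qquad\psi=\Lambda^{-1}\varphi .$$

The hypotheses imply

$$\|\psi-e_*\|\le\frac{\sqrt{11}}{40}<\frac1{10},\qquad\|H\psi-\mu e_*\|\le81\,\delta XY\le\frac\varepsilon{20}. \tag{10}$$

*3) Spectral localization.* Suppose that $|\mu|\ge\rho$ for some $\rho\in[\varepsilon/2,U^2]$. Let $\Pi$ be the spectral projector of $H$ onto $\{z\in\mathbb R:z/\mu\le1/2\}$. On this set, $|z|\le|z-\mu|$ and $|z-\mu|\ge|\mu|/2$. Project the identity

$$(H-\mu)e_*=H(e_*-\psi)+(H\psi-\mu e_*)$$

with $\Pi$, and invert $H-\mu$ on the range of $\Pi$. By (10),

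$$\|\Pi e_*\|\le\|e_*-\psi\|+\frac2{|\mu|}\|H\psi-\mu e_*\|\le\frac3{10}. \tag{11}$$

Thus at least $0.91$ of the spectral measure of $e_*$ lies at points that have the sign of $\mu$ and modulus greater than $\rho/2$.

*4) An exact finite implementation.* The Laguerre functions $\phi_k$, $k\ge0$, have Laplace transforms $\sqrt2(1-z)^k/(1+z)^{k+1}$. They form an orthonormal basis of $L^2(0,\infty)$ and satisfy

$$e^{-t}=\phi_0/\sqrt2,\qquad\mathcal I\phi_k=\tfrac12(\phi_k+\phi_{k+1}).$$

In this basis, $H$ is a sum of a constant number of terms. Each is a product of coordinate selections, possibly a shift of the Laguerre index, and one of $I,A,B,C,R$ or their transposes. Every coefficient is $O(XY)$, because $a\le U^2$ and $1\le U\le X,Y$.

Let $H_N$ be the compression of $H$ to the scalar component and the Laguerre indices at most $N$. An incrementer implements the truncated shift. By (Q1), $H_N$ has a block encoding with $O(1)$ calls and a normalization $\alpha_H=\Theta(XY)$ independent of $N$. In particular, $\|H\|\le\alpha_H$.

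Take $f$ from (Q2) with parameter $\rho/(2\alpha_H)$, and let $N=\deg f=O(XY/\rho)$. The operator $H$ couples $e_*$ only to itself and to Laguerre index zero, and it changes that index by at most one. Hence $H^je_*=H_N^je_*$ for $j\le N$. By (11),

$$\operatorname{sign}(\mu)\,\langle e_*,f(H_N/\alpha_H)e_*\rangle\ge0.9\cdot0.91-0.09>0.7 .$$

A Hadamard test therefore returns the sign of $\mu$ with probability at least $0.85$ whenever $|\mu|\ge\rho$. It uses $O(XY/\rho)$ calls.

*5) Estimating the value.* Start with the interval $[0,U^2]$. While its length exceeds $2\varepsilon$, test its midpoint with $\rho$ equal to a quarter of its length. Remove the lowest quarter if the answer is positive, and the highest quarter otherwise. The value can be removed only when $|\mu|\ge\rho$ and the test errs. Return the final midpoint.

The $j$th test from the end has $\rho\ge(4/3)^{j-1}\varepsilon/2$. Repeat it $O(j)$ times and take the majority, so that it errs with probability at most $8^{-j}$. The total failure probability is at most $1/7$, which leaves room for gate-synthesis errors. The number of calls is

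$$O(XY/\varepsilon)\sum_{j\ge1}j(3/4)^j=O(XY/\varepsilon).\qquad∎$$

### B. Proof of Theorem 3

*1) Normalization.* By (Q1), the data have block encodings with normalization $\alpha=h^2$, at $O(h)$ lookups per call. For SLV we instead take $\alpha=s$, at $O(1)$ lookups per call. We apply Lemma 3 to

$$(A/\alpha,\ B/\alpha,\ C/\alpha,\ R/\alpha^2)$$

with accuracy $\varepsilon/\alpha$. This system has value $V/\alpha$ and optimal triple $\big(x(t/\alpha),u(t/\alpha),p(t/\alpha)/\alpha\big)$. A discount rate $\delta$ becomes $\delta/\alpha$. The $L^2$ norms of the state and input are multiplied by $\sqrt\alpha$, and those of the costate and output by $1/\sqrt\alpha$.

*2) The growth promise.* By (3) and (4), for $0\le t\le1$,

$$V\le\int_0^1\big(h^2\|x\|^2+h^3\|p\|^2\big)ds+p(t)^\top x(t).$$

Averaging over $t$ and using (8) gives $V\le3h^4$. Hence $\|(u,y)\|_2^2\le3h^5$. For $0<\delta\le1$, Fubini's theorem gives

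$$\|e^{-\delta t}x\|_2^2\le2\delta\int_0^\infty e^{-2\delta T}h(1+T^\kappa)\,dT\le3h\delta^{-\kappa}.$$

Likewise, $\|e^{-\delta t}p\|_2^2\le3h\delta^{-\lambda}$. For the normalized system we may therefore use

$$U=h^4,\qquad X=\lceil h^4\delta^{-\kappa/2}\rceil,\qquad Y=\lceil h^4\delta^{-\lambda/2}\rceil .$$

Choose $\delta=(\varepsilon/(8000h^8))^\nu$. Then

$$2000\,\delta XY\le8000h^8\delta^{1/\nu}=\varepsilon .$$

Dividing by $\alpha$ gives the last hypothesis of Lemma 3. The number of lookups is $O(h^3XY/\varepsilon)=O(h^3/\delta)$, which proves part 1.

*3) SLQRV and SLV.* In both cases take $\delta=0$. For SLQRV, Proposition 1 permits $X=3h^{15/2}$, $Y=2h^{11/2}$ and $U=h^{9/2}$. This gives $O(h^3XY/\varepsilon)=O(h^{16}/\varepsilon)$ lookups.

For SLV, $\|x\|_2\le(2\gamma)^{-1/2}$ and $\|P\|\le1/(2\gamma)$. We may take $X=U=\sqrt{s/\gamma}$ and $Y=\sqrt{s/\gamma^3}$, which gives $O(\gamma^{-2}/\varepsilon)$ lookups. ∎

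## VI. Completeness Results

The last ingredient needs no conditioning assumption. It is proved in Appendix B.

**Proposition 3.** *Under the data promise and the promise $V(b)<\infty$, the value problem is in PSPACE.*

**Corollary 1 (Classification).** *Fix rationals $\kappa,\lambda\ge0$ and a sufficiently large integer $D$. Then $\mathrm{SLQRV}_{\kappa,\lambda}$ is BQP-complete if $\kappa+\lambda<2$ and PSPACE-complete if $\kappa+\lambda\ge2$. The same classification holds for the Lyapunov instances, in which $B=0$ and $A$ is Hurwitz.*

*Proof.* Below the line, apply Theorem 3 with $\varepsilon=\min\{1,\Delta/4\}$. Hardness follows from Theorem 1 and the embeddings in Section III. On and above the line, combine Theorem 2 with Proposition 3. All the hard instances have $B=0$ and $A$ Hurwitz. ∎

**Corollary 2 (No detectability).** *Fix $K\ge1$ and a sufficiently large $D$. Replace the control promise of SLQRV by the hypotheses of Proposition 2. The resulting problem is BQP-complete.*

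*Proof.* Membership follows from Proposition 2 and Theorem 3.

For hardness, let $(x,0,p)$ be the triple of an autonomous Hurwitz system with energy $J$ and output $y$. Let $V_\sigma$ be its value after setting $B=\sigma I$ and $R=I$. For any control $u\in L^2$ with state $\tilde x$, differentiating $p^\top\tilde x$ gives

$$J=\int_0^\infty\big(y^\top C\tilde x-\sigma p^\top u\big)dt .$$

Hence $2J\le J+\|C\tilde x\|_2^2+\|u\|_2^2+\sigma^2\|p\|_2^2$. Taking the infimum, and using $u=0$ for the upper bound, we get

$$J-\sigma^2\|p\|_2^2\le V_\sigma\le J. \tag{12}$$

Take a hard instance from Theorem 1, with energy $J_0$, and set $C=\gamma^2c^\top$ and $B=R=I$. The gains $F_1=I$ and $F_2=0$ satisfy Proposition 2 with $K=1$. The autonomous costate has $\|p\|_2^2\le\gamma^5/8$. By (12), $V/\gamma^4\in[J_0-\gamma/8,J_0]$, so an inverse-polynomial gap remains. ∎

## VII. Discussion

### A. Interpretation of the Threshold

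By (4), the remaining cost $p(t)^\top x(t)$ is nonincreasing. The growth promise thus gives

$$p(T)^\top x(T)\le\frac1T\int_0^Tp^\top x\,dt\le hT^{(\kappa+\lambda)/2-1}.$$

Below the line, the cost beyond time $(h/\varepsilon)^\nu$ is at most $\varepsilon$. Theorems 2 and 3 show that the black-box complexity has the same exponent of $\varepsilon$ as this effective horizon. On the line, Lemma 2 postpones a constant amount of cost for exponentially long.

### B. Neither Half of the Control Promise Suffices

Deleting either inequality in (7) makes SLQRV PSPACE-hard for large $D$. To see this, use the instances of Theorem 2, part 1, and choose a power of two $\sigma$ with $1/400<\sigma^2\Gamma\le1/100$.

For $(\kappa,\lambda)=(2,0)$, set $B=\sigma I$ and $R=I$. Since $\|p\|_2^2\le\Gamma$, inequality (12) shows that the value changes by at most $1/100$. The gain $F_1=4I/\sigma$ makes $A-BF_1$ 1-dissipative.

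For $(\kappa,\lambda)=(0,2)$, append the rows $\sigma I$ to $C$. The value increases by $\sigma^2\|x\|_2^2\le1/100$. The gain $F_2=[\,0\ \ 4I/\sigma\,]$ makes $A-F_2C$ 1-dissipative.

In both cases, a constant part of the gap $1/44$ survives.

### C. Scope

The bound $O(\gamma^{-2}/\varepsilon)$ for SLV is optimal in the range of Theorem 1, part 3. We do not claim that the powers of $h$ in Theorem 3 are optimal. Corollary 2 requires $K$ to be fixed, because the exponent in Proposition 2 depends on $K$. The PSPACE-hard instances have many outputs, whereas the BQP-hard SLV instances have one.

## VIII. Conclusion

For sparse, succinct, polynomially bounded data, we have classified the infinite-horizon value problem for every pair of nonnegative rational growth exponents. The BQP-completeness proved in [1] extends from a subclass of the case $(\kappa,\lambda)=(0,0)$ to the whole region $\kappa+\lambda<2$. It extends to no other pair unless BQP equals PSPACE. The optimal dependence on $h$ remains open.

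## Appendix A. Proof of Proposition 2

All constants depend only on $K$. Take $p=Px$ as in Section II, and write $E(T)=p(T)^\top x(T)$. As in Proposition 1, $E(0)\le K^6$. By (4),

$$\int_T^\infty\big(\|y\|^2+\|u\|^2\big)dt\le KE(T).$$

Young's inequality applied to (6) gives $\int_T^\infty\|p\|^2dt\le c_1E(T)$. Taking $T=0$ proves the costate bound.

For $t\ge T$, equation (5) gives

$$\|x(t)\|\le K\|x(T)\|+K^2\int_T^t\big(\|y\|+\|u\|\big)ds .$$

In particular, $\|x\|$ is bounded by a constant on $[0,1]$. Hardy's inequality states that $\int_T^\infty t^{-2}(\int_T^tg)^2dt\le4\int_T^\infty g^2dt$. It follows that, for some positive integer $c_2$ and all $T\ge1$,

$$\Psi(T):=\int_T^\infty\Big(\frac{\|x\|^2}{t^2}+\|p\|^2\Big)dt\le c_2\Big(\frac{\|x(T)\|^2}T+E(T)\Big).$$

Thus $\Psi(1)\le c_3$. Moreover,

$$2E(T)\le\frac{\|x(T)\|^2}T+T\|p(T)\|^2=-T\Psi'(T).$$

Combining the last two displays gives $\Psi\le-2c_2T\Psi'$. With $\vartheta=1/(2c_2)$, the function $T^\vartheta\Psi(T)$ is therefore nonincreasing. Consequently,

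$$\int_T^{2T}\|x\|^2dt\le4T^2\Psi(T)\le4c_3T^{2-\vartheta}.$$

Summing over dyadic intervals proves the state bound with $\kappa=2-\vartheta$. ∎

## Appendix B. Proof of Proposition 3

The explicit matrices have exponential length, and each of their bits is computable in polynomial space. It therefore suffices to approximate a finite $V(b)$ within $2^{-N}$ in space polylogarithmic in $N$, for explicit rational data of length at most $N$. Below, *bounded* means at most $2^{N^{O(1)}}$.

The following tasks are in uniform NC, and hence in polylogarithmic space:

- computing iterated products, ranks, bases, inverses and characteristic polynomials over $\mathbb Q$ [18];
- approximating all roots of an integer polynomial to polynomially many bits [19].

We compose a constant number of these operations.

*1) Reduction to a stabilizable and observable system.* Restrict to the smallest $A$-invariant subspace containing $b$ and the range of $B$. Then factor out the unobservable subspace. These rational operations preserve the map from $u$ to $y$, and hence $V(b)$. If no state remains, the value is zero.

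The new system is observable. Equation (5) holds for every trajectory, so choosing $A-F_2C$ Hurwitz shows that a finite-cost trajectory tends to zero. Modulo the controllable subspace, that trajectory is the free motion of the image of $b$, which is a cyclic vector of the induced matrix. The induced matrix is therefore Hurwitz, and $(A,B)$ is stabilizable.

Put $G=BR^{-1}B^\top$. We now have $V(b)=b^\top Pb$ with $A_\star=A-GP$ Hurwitz.

*2) A bound on $P$.* Let $(A_1,B_1)$ be the controllable block in a rational basis of polynomial bit length. Take a bounded integer $a>\|A_1\|$. The equation

$$(A_1+aI)Z+Z(A_1+aI)^\top=2B_1B_1^\top$$

has a unique solution, and $Z\succ0$ by controllability. The matrix $A_2=A_1-B_1B_1^\top Z^{-1}$ satisfies $A_2Z+ZA_2^\top=-2aZ$, so it is Hurwitz.

This gives a stabilizing rational gain of polynomial bit length. Its cost matrix solves a nonsingular rational linear system of polynomial size and dominates $P$. Hence $\|P\|$ is bounded.

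*3) Computing $P$.* Let

$$\mathcal H=\begin{bmatrix}A&-G\\-C^\top C&-A^\top\end{bmatrix}.$$

Equation (2) gives

$$\mathcal H\begin{bmatrix}I\\P\end{bmatrix}=\begin{bmatrix}I\\P\end{bmatrix}A_\star,\qquad[-P\ \ I]\,\mathcal H=-A_\star^\top[-P\ \ I]. \tag{13}$$

The eigenvalues of $\mathcal H$ are thus the eigenvalues $z_i$ of $A_\star$ and their negatives. Each $z_i+z_j$ is a nonzero eigenvalue of the rational matrix $\mathcal H\otimes I+I\otimes\mathcal H$. By Cauchy's root bound, $|z_i+z_j|^{-1}$ is bounded. In particular, $|\operatorname{Re}z_i|^{-1}$ is bounded.

Root approximations with polynomially many bits therefore identify the stable eigenvalues. They also approximate $f(z)=\prod_i(z-z_i)$ and the two block columns of $f(\mathcal H)=[M_1\ \ M_2]$. By (13) and the Cayley–Hamilton theorem,

$$M_1+M_2P=0,\qquad[-P\ \ I]\,M_2=f(-A_\star^\top).$$

The last matrix has bounded norm, and its determinant has modulus $\prod_{i,j}|z_i+z_j|$. Its inverse is therefore bounded, and so is $1/\sigma_{\min}(M_2)$. Evaluating

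$$P=-(M_2^\top M_2)^{-1}M_2^\top M_1$$

from approximations with polynomially many bits gives $b^\top Pb$ to the required accuracy. ∎
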